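\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\Cc}{C_c^\infty}
\newcommand{\Cb}{C_b^\infty}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bfseries Optimal Transport Determines the Best Proposal for
Self-Normalized Importance Sampling with Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

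\begin{document}
\maketitle

\begin{abstract}
With independent samples, the least asymptotic variance of self-normalized importance sampling (SNIS) is given by Hesterberg's bound. We find the corresponding limit when the proposal is sampled by continuous-time Langevin dynamics and autocorrelation is counted. For a smooth positive target on $\R^d$ and a test function with a continuous integrable envelope, the limit is $2W^2$. Here $W$ is the Wasserstein-1 cost between the positive and negative parts of the centered integrand, and the limit is approached by spreading the proposal along the segments of an optimal coupling. No method that steers the dynamics and sees the target only through the trajectory has a smaller local minimax risk. Under a first moment condition and known bounds on the unknown part of the log target and its gradient, SNIS with a pilot run comes arbitrarily close to this risk.

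In the same model we determine the necessary and sufficient run length. For targets within a fixed factor of a known log-concave density, we find the minimax error up to universal constants, for every dimension, run length and failure probability at most $1/8$. It is governed by the Poincar\'e constant and by a truncated transport cost to Hesterberg's proposal. For strongly log-concave densities, a run length linear in a Kullback--Leibler divergence suffices. Cost means simulated time, and excludes the computation of the proposal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Self-normalized importance sampling (SNIS) estimates an expectation $I=\E_\pi[\varphi]$ by reweighting samples from a proposal $q$. Neither density has to be normalized. The proposal can therefore be fitted closely to the test function $\varphi$, which matters when $I$ is a predictive density at an outlier, a sensitivity or a small probability. For independent samples the best choice is $q^\star\propto\pi|\varphi-I|$ \citep{hesterberg}.

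A proposal of this kind is normally sampled by a Markov chain, and then $q^\star$ can be a very poor choice. It vanishes on the surface $\{\varphi=I\}$, which the chain has to cross. The proposal determines both the weights and the autocorrelation, and the two must be optimized together.

Our starting point is the work of \citet{be}. They treat SNIS as a ratio whose numerator and denominator each have an ideal proposal, and they study couplings of the two samples. They also ask what sample size a given $\varphi$ requires, and point out that analyses of SNIS with Markov chain proposals, such as that of \citet{sz}, leave out autocorrelation. We show that these themes are linked. Once autocorrelation is counted, the best \emph{single} proposal is itself built from an optimal coupling of the two ideal proposals.

\textbf{Connections with existing work.}
The closest work is that of \citet{clsv}. They pose the problem of minimizing the asymptotic variance of SNIS along a Langevin path, solve it explicitly in dimension one, and treat higher dimensions numerically. We give the solution in every dimension. The analytic fact behind it is known in another field: the conductor of given mass with least compliance is the Monge--Kantorovich transport density \citep{bbs,bb}. That theorem rests on the flow problem of \citet{beckmann} and is a relative of the theorem of \citet{elfving} on optimal designs. Our Theorem~\ref{thm:asym} carries it over to smooth proposals on $\R^d$. To our knowledge, the finite-time and minimax results that follow it are new.

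Filling the gap between two distributions is the idea of umbrella sampling \citep{tv}, path sampling \citep{gm} and annealed importance sampling \citep{neal}. Quadratic transport costs are known to govern the dissipation of annealing \citep{aurell} and to bound its complexity from above \citep{gtc}. Our lower bounds apply to all steering protocols and estimators at once. They use path-space likelihood arguments that are standard for diffusions \citep{kutoyants,ds}.

For independent samples from a given proposal, sample sizes are studied by \citet{cd}, by \citet{be} for a fixed $\varphi$, and in a minimax setting by \citet{bs}. Transport appears in a different role in \citet{cg}, as the loss by which a weighted sample is judged.

\textbf{Contributions.} Under the standing assumptions below we prove the following.
\begin{itemize}
\item The infimum of the asymptotic variance over proposals is exactly $2W^2$ (Theorem~\ref{thm:asym}). For pooled stationary runs of any finite length, we determine the least standard deviation to within $10\%$ (Theorem~\ref{thm:finite}).
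\item The value $2W^2$ bounds the local minimax risk of every procedure that sees the target only through steered Langevin paths. Given a first moment and bounds on the unknown part of the log target and its gradient, adaptive SNIS comes arbitrarily close to it, with the pilot run included in the budget (Theorem~\ref{thm:eff}).
\item For such procedures, and targets within a fixed factor of a known density, we bound the non-asymptotic minimax error from both sides (Theorem~\ref{thm:run}). The bounds match up to universal constants if the known density is log-concave, and up to a factor of order $\sqrt d$ otherwise. No second moment of $\varphi$ is needed.
\item Coupling the noise of two runs, using knowledge of the target, removes the term $2W^2$ and leaves at most twice the excess variance of the proposal (Proposition~\ref{prop:two}). A transport law also holds up to constants for reversible chains with short jumps and nonnegative spectrum, when the kernel is optimized as well (Proposition~\ref{prop:disc}).
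\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:back} defines the estimator and gives an example. Section~\ref{sec:main} states the results, Section~\ref{sec:app} applies them, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\textbf{Notation and standing assumptions.}
The density $\pi$ on $\R^d$ is smooth and positive. The test function $\varphi$ is measurable and not almost everywhere constant, and
\begin{equation}\label{eq:env}
(1+|\varphi|)\,\pi\le F\quad\text{for some continuous integrable function }F.
\end{equation}
This covers bounded functions and all continuous functions in $L^1(\pi)$. We write
\[
f=(\varphi-I)\pi,\qquad f_\pm=\max(\pm f,0),\qquad H=\int|f|,\qquad q^\star=|f|/H .
\]
For measures $\mu,\nu$ of equal mass, with $\gamma$ ranging over their couplings, put
\[
W_1(\mu,\nu)=\min_\gamma\int|x-y|\,d\gamma,\qquad
\cT_s(\mu,\nu)=\min_\gamma\int c_s\,d\gamma,\qquad
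c_s(x,y)=\min\Big\{1,\frac{|x-y|}{\sqrt s}\Big\}.
\]
Our central quantity is $W=W_1(f_+,f_-)\in(0,\infty]$. If $\varphi\ge0$, the ideal numerator and denominator proposals are $q_1^\star=\varphi\pi/I$ and $q_2^\star=\pi$. Then $f=I(q_1^\star-q_2^\star)$ and $W=I\,W_1(q_1^\star,q_2^\star)$. The class $\Cb$ consists of the smooth functions that are bounded together with all their derivatives.

\subsection{SNIS along a Langevin path and its limitations}\label{sec:back}

Let $\cQ$ be the set of smooth positive probability densities $q$ with $f/q\in L^2(q)$. For $q\in\cQ$ consider the stationary diffusion and the estimator
\begin{equation}\label{eq:snis}
dX_t=\nabla\log q(X_t)\,dt+\sqrt2\,dB_t,\qquad
\widehat I_T=\frac{\int_0^T(\varphi\pi/q)(X_t)\,dt}{\int_0^T(\pi/q)(X_t)\,dt}.
\end{equation}
The error $\widehat I_T-I$ is the time average of $f/q$ divided by that of $\pi/q$. Define
\[
v_T(q)=\E\Big[\Big(\frac1T\int_0^T\frac fq(X_t)\,dt\Big)^2\Big],\qquad
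V(q)=\lim_{T\to\infty}T\,v_T(q)\in(0,\infty].
\]
If $V(q)<\infty$, then $\sqrt T(\widehat I_T-I)$ converges in law to $\mathcal N(0,V(q))$ \citep{kv}. The quantity $v_T(q)$ is the asymptotic variance of SNIS pooled over many independent stationary runs of length $T$. Independent sampling is the limit $T\to0$, where Hesterberg's bound is $H^2$.

\begin{example}[An outlier]\label{ex:out}
Let $\pi=\mathcal N(0,1)$ and $\varphi(x)=e^{mx-m^2/2}$ with $m\ge2$. Then $I=1$ and $q_1^\star=\mathcal N(m,1)$. With $\Phi$ the normal distribution function,
\[
V(q)=2\int\frac{\{\Phi(x)-\Phi(x-m)\}^2}{q(x)}\,dx .
\]
The integral diverges at $q^\star$. The mixture $(q_1^\star+q_2^\star)/2$ has variance at most $4$ under independent sampling, but $V\ge c\,e^{m^2/8}/m$. The proposal $\int_0^1\mathcal N(tm,1)\,dt$, which follows the coupling $x\mapsto x+m$, has $V=2m^2$. Its mode lies exactly where $q^\star$ vanishes.
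\end{example}

\section{Optimal proposals from optimal couplings}\label{sec:main}

\subsection{The least variance}

Suppose $W<\infty$ and let $\gamma$ be an optimal coupling of $f_+$ and $f_-$. Draw a pair $(x,y)$ from the probability measure $|x-y|\,d\gamma/W$, and then a uniform point on the segment $[x,y]$. The law $\nu_\gamma$ of this point is the normalized \emph{transport density}.

\begin{theorem}[Optimal proposal]\label{thm:asym}
In every dimension,
\[
\inf_{q\in\cQ}V(q)=2W^2 .
\]
If $W<\infty$, each $\nu_\gamma$ is the weak limit of a minimizing sequence. Conversely, every minimizing sequence is then tight, and each of its limit points equals $|J|/W$ for a vector measure $J$ of least total variation subject to $-\operatorname{div}J=f$.
\end{theorem}

In particular, some proposal has finite asymptotic variance if and only if $W<\infty$. The next result connects this law to Hesterberg's, and remains informative when $W=\infty$. Put
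\[
\Gamma_Tu=\Big(u^2+\frac T2|\nabla u|^2\Big)^{1/2},\qquad
D_T=\sup\Big\{\int uf:\ u\in\Cc,\ \Gamma_Tu\le1\Big\}.
\]

\begin{theorem}[Runs of finite length]\label{thm:finite}
For every $T>0$,
\[
D_T\le\inf_{q\in\cQ}\sqrt{v_T(q)}\le1.1\,D_T,\qquad
\cT_T(f_+,f_-)\le D_T\le2\,\cT_T(f_+,f_-).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:var}. As $T\to0$, $D_T$ tends to $H$. For larger $T$, positive and negative contributions to the error cancel when they can be paired within the distance $\sqrt T$.

\subsection{Comparison with other uses of the dynamics}

SNIS adds a fixed force $\nabla\log(q/\pi)$ to the dynamics of the target and takes a weighted average. One might hope to do better with a moving force, several runs or a more elaborate estimator. To make this question precise, we treat the target as unknown. For $h\in\Cb$ let $\pi_h\propto e^h\pi$, and let $I_h,f_h,W_h$ be the corresponding quantities.

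\begin{definition}[Steering procedure]\label{def:proc}
A procedure with budget $T$ knows $\pi$ and $\varphi$ but not $h$. It observes
\[
dX_t=\{\nabla\log\pi_h(X_t)+\alpha_t\}\,dt+\sqrt2\,dB_t,\qquad0\le t\le T .
\]
It chooses the starting point and the force $\alpha_t$, and it may move $X$ to a new point at finitely many stopping times. These choices are measurable functions of the past of the path and of an independent random seed. The output $\widehat I_T$ is a function of the path and the seed. We require a non-exploding weak solution, unique in law, for each $h$.
\end{definition}

The force need not be a gradient, and the moves let a procedure share its time among many interacting runs. The definition includes umbrella sampling, adaptive biasing, splitting, and annealing, tempering or bridge sampling along $\pi_h\varphi^\beta$. It includes SNIS with proposal $q\propto e^b\pi_h$ for a chosen \emph{bias} $b$, since the weights $e^{-b}$ are known. It excludes methods that read values of $\pi_h$ or its gradient directly, such as gradient-based control variates.

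For a family of procedures indexed by $T$, define the local asymptotic risk
\[
\mathcal R(h)=\sup_{u\in\Cc,\;M>0}\ \limsup_{T\to\infty}\ \sup_{|a|\le M/\sqrt T}
\E_{h+au}\min\big\{T(\widehat I_T-I_{h+au})^2,\,M\big\}.
\]

\begin{theorem}[Efficiency of SNIS]\label{thm:eff}
\textup{(a)} Every family of steering procedures has $\mathcal R(h)\ge2W_h^2$ at every $h\in\Cb$.

\textup{(b)} Suppose $\int|x|F<\infty$, and let $K,\eta>0$. There is one family of procedures, each consisting of a pilot run and a single SNIS run, such that $\mathcal R(h)\le2W_h^2+\eta$ for every $h\in\Cb$ with $\|h\|_\infty+\|\nabla h\|_\infty<K$.
\end{theorem}

The proof is in Appendix~\ref{app:eff}. Within this model, neither non-equilibrium driving nor a different estimator improves on equilibrium sampling from a well-chosen proposal.

\subsection{Necessary and sufficient run length}

We now drop the asymptotics. Think of $\pi$ as an approximation that is correct up to a fixed factor. Let $R(T,\delta)$ be the infimum of the $\epsilon$ for which some steering procedure with budget $T$ satisfies
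\[
\Pp_h\big(|\widehat I_T-I_h|>\epsilon\big)\le\delta
\qquad\text{for all }h\in\Cb\text{ with }\|h\|_\infty\le2 .
\]
This class of targets does not shrink with $T$, and there is no common bound on the derivatives of $h$. Let $\tau$ be the Poincar\'e constant of $\pi$, that is, the least constant in $\operatorname{Var}_\pi(u)\le\tau\,\E_\pi|\nabla u|^2$.

\begin{theorem}[Minimax error]\label{thm:run}
There are universal constants $c,C>0$ such that the following holds for all $T>0$ and $0<\delta\le1/8$, with $s=T/\log(1/\delta)$.

\textup{(a)} If $\pi$ is log-concave, then
\[
c\,H\,\Delta_s\le R(T,\delta)\le C\,H\,\Delta_s,\qquad
\Delta_s=\min\Big\{1,\ \cT_s(q^\star,\pi)+\sqrt{\tau/s}\Big\}.
\]

\textup{(b)} For arbitrary $\pi$, let $\Theta_s=\E\,c_s(X,Y)$, where $X$ and $Y$ are independent with density $(q^\star+\pi)/2$. Then
\[
c\,d^{-1/2}H\,\Theta_s\le R(T,\delta)\le C\,H\,\Theta_s .
\]
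The upper bounds are achieved by the median of $\lceil4\log(1/\delta)\rceil$ SNIS runs with a common bias that depends only on $\pi,\varphi,s$. When $\Delta_s=1$ in \textup{(a)}, the constant estimate $I$ suffices.
\end{theorem}

The proof is in Appendix~\ref{app:run}. Hesterberg's proposal thus keeps a role: the difficulty of the problem is the cost of transporting it to the target. No convexity is assumed of $\varphi$ or $q^\star$. Part (b) shows that in fixed dimension only the distances between modes matter, and the depth of the valleys between them does not.

\subsection{Coupled runs and discrete time}

\citet{be} use dependence between samples to go below the variance of ordinary SNIS. The analogue here is to couple the noise of two runs, which Definition~\ref{def:proc} does not allow. \citet{np} study such couplings and orient them using the solution of a Poisson equation. We show that their gain is tied to the optimality of the proposal.

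\begin{proposition}[Two coupled runs]\label{prop:two}
Let $q\in\cQ$ have $V(q)<\infty$, and let $\eta>0$. There are two stationary solutions $X,X'$ of \eqref{eq:snis}, driven by $B$ and $B'=\int O_t\,dB_t$ with $O_t$ an adapted, piecewise constant orthogonal matrix, such that
\[
\limsup_{T\to\infty}\ 2T\,\E\Big[\Big(\frac1{2T}\int_0^T\Big\{\frac fq(X_t)+\frac fq(X_t')\Big\}dt\Big)^2\Big]
\le2\{V(q)-2W^2\}+\eta .
\]
\end{proposition}

So the proposals that are nearly optimal for one run give nearly zero variance for two coupled runs. The matrices $O_t$ depend on the target.

Transport also governs local sampling in discrete time. Let $V_\ell$ be the infimum of the asymptotic variance per step of SNIS over all ergodic reversible kernels that have nonnegative spectrum and jumps of length at most $\ell$. The stationary law $Q$ must dominate $\pi$, and the density of $f$ with respect to $Q$ must lie in $L^2(Q)$.

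\begin{proposition}[Local reversible chains]\label{prop:disc}
For every $\ell>0$,
\[
\max\{H^2,\,2W^2/\ell^2\}\le V_\ell\le2(H+2W/\ell)^2 .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Applications}\label{sec:app}

In the first two applications, $-\nabla^2\log\pi\succeq m\,\mathrm{Id}$ with $m>0$. Then $\tau\le1/m$, and $W_1(\mu,\pi)^2\le2\KL(\mu\|\pi)/m$ for every probability measure $\mu$ \citep{ov,bgl}.

\paragraph{Predictive densities and rare events.}
For $\varphi\ge0$, Theorem~\ref{thm:asym} gives the least relative variance
\[
\inf_{q\in\cQ}\frac{V(q)}{I^2}=2W_1(q_1^\star,q_2^\star)^2\le\frac4m\KL(q_1^\star\|q_2^\star).
\]
If $\varphi$ is the likelihood of held-out data, the two densities are the posteriors with and without those data. If $\varphi$ is the indicator of a Borel set of any shape, the bound is $(4/m)\log(1/I)$.

\paragraph{A run length linear in the divergence.}
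Let $L=\KL(q^\star\|\pi)$. For independent samples from $\pi$, the sufficient sample size of \citet{be} is at least $e^L$. By Theorem~\ref{thm:run}(a), the budget
\[
T=C\,\frac{(1+L)\log(1/\delta)}{m\,\epsilon^2}
\]
gives $R(T,\delta)\le\epsilon H$ in every dimension. This order cannot be improved. Take $\pi$ standard Gaussian and $\varphi=\mathbf 1\{x_1>z\}$ with $z\ge2$. Then $q^\star$ puts half its mass on $\{x_1>z\}$, and $L$ has order $z^2$. Every coupling of $q^\star$ and $\pi$ moves mass $1/3$ by at least $z/2$. Hence a budget of order $z^2\log(1/\delta)/\epsilon^2$ is necessary for all $\epsilon$ below a universal constant.

\paragraph{One proposal for many expectations.}
\citet{be} ask for proposals with guarantees over a class of test functions. The SNIS bounds in Theorem~\ref{thm:run} use $\varphi$ only through $|\varphi-I|$ (see Lemma~\ref{lem:upper}). The same runs therefore give the same guarantee for each test function $\psi$ with $|\psi-a|\le|\varphi-I|$ for some constant $a$.

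\section{Discussion \& conclusions}\label{sec:disc}

Passing from independent samples to Langevin dynamics replaces the $L^1$ norm in Hesterberg's bound by a transport cost. The proposal should cover the routes between the positive and negative parts of the integrand, and an optimal coupling selects those routes. With such a proposal, SNIS is as accurate as any method that only steers and observes the dynamics.

These are statistical limits, and they do not by themselves give a fast algorithm. We do not charge for computing the coupling, which may be hard in high dimension, or for discretizing a diffusion whose drift may be steep. The minimax lower bounds do not cover methods that evaluate the target directly. We also do not know whether the factor $\sqrt d$ in Theorem~\ref{thm:run}(b) can be avoided by replacing $\Theta_s$ with the quantity $S_s$ of Lemma~\ref{lem:lower}.

\section*{Appendix}
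\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{app.\arabic{section}}

\section{Variance formulas and optimal proposals}\label{app:var}

We use standard facts on the diffusion in \eqref{eq:snis} for a smooth positive probability density $q$ \citep[see][]{bgl}. It does not explode. From any starting point it obeys the ergodic theorem and converges to $q$ in total variation. Its generator $\mathcal L$ is self-adjoint on $L^2(q)$, with Dirichlet form $\int|\nabla u|^2q$, for which $\Cc$ is a core. For an integrable function $g$ with $\int g=0$, put
\[
\|g\|_{q,T}=\sup_{0\ne u\in\Cc}\frac{\int ug}{\|\Gamma_Tu\|_{L^2(q)}},\qquad
\|g\|_q=\sup_{0\ne u\in\Cc}\frac{\int ug}{\|\nabla u\|_{L^2(q)}} .
\]

\begin{lemma}\label{lem:spec}
Suppose $\int g=0$ and $g/q\in L^2(q)$. Let $v_T$ be the second moment of $T^{-1}\int_0^T(g/q)(X_t)\,dt$ in stationarity. Then
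\[
\|g\|_{q,T}^2\le v_T\le1.21\,\|g\|_{q,T}^2,\qquad
Tv_T\uparrow2\|g\|_q^2\quad\text{as }T\to\infty .
\]
\end{lemma}

\begin{proof}
Let $\sigma(d\lambda)$ be the spectral measure of $g/q$ for $-\mathcal L$, and write $z=\lambda T$. By the spectral theorem and the variational formula for the inverse of a quadratic form,
\[
v_T=\int\frac{2(z-1+e^{-z})}{z^2}\,d\sigma,\qquad
\|g\|_{q,T}^2=\int\frac{d\sigma}{1+z/2},\qquad
\|g\|_q^2=\int\frac{d\sigma}\lambda .
\]
The limit follows by monotone convergence. The ratio of the first integrand to the second is $1+\{z-2+(z+2)e^{-z}\}/z^2$. The expression in braces vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$, so the ratio is at least $1$. Since $e^z\ge1+z+z^2/2$, the ratio is at most $1+z/(z^2+2z+2)\le1+1/(2+2\sqrt2)<1.21$.
\end{proof}

The next lemma turns a possibly singular measure into a proposal. Throughout, $\kappa$ is a smooth symmetric probability density supported in the unit ball, and $\kappa_\varepsilon$ is its rescaling to radius $\varepsilon$.

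\begin{lemma}\label{lem:smooth}
Let $\Gamma u$ denote either $|\nabla u|$ or $\Gamma_Tu$ with $T>0$. Let $\mu$ be a finite measure and $N$ a seminorm on $\Cc$ such that
\[
N(u)\le\int\Gamma u\,d\mu\qquad\text{and}\qquad N(u)\le C_0\int|u|F
\]
for some constant $C_0$. Then there are $q_\varepsilon\in\cQ$, each bounded below by a positive multiple of $F$, such that
\[
N(u)\le\{\mu(\R^d)+O(\varepsilon)\}\,\|\Gamma u\|_{L^2(q_\varepsilon)}\qquad\text{for all }u\in\Cc .
\]
If $\mu\neq0$, then $q_\varepsilon\to\mu/\mu(\R^d)$ weakly as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
By convexity $\Gamma(u*\kappa_\varepsilon)\le(\Gamma u)*\kappa_\varepsilon$, so $N(u*\kappa_\varepsilon)\le\int\Gamma u\,(\mu*\kappa_\varepsilon)$. Integrating $\nabla u$ along segments gives
\[
\int|u-u*\kappa_\varepsilon|\,F\le\varepsilon\int|\nabla u|\,F_\varepsilon,\qquad
F_\varepsilon(y)=\int_0^1\!\!\int F(y+t\varepsilon z)\kappa(z)\,dz\,dt .
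\]
The function $F_\varepsilon$ is continuous and has the same integral as $F$. Hence $N(u)\le\int\Gamma u\;p$ for the continuous function $p=\mu*\kappa_\varepsilon+C_1\varepsilon F_\varepsilon$, where $C_1$ does not depend on $\varepsilon$. As $F$ is continuous and positive, a partition of unity gives a smooth $\tilde p$ with $p+\varepsilon F\le\tilde p\le p+2\varepsilon F$. Its integral is $\mu(\R^d)+O(\varepsilon)$. Set $q_\varepsilon=\tilde p/\int\tilde p$ and apply Cauchy--Schwarz. By \eqref{eq:env}, $f/q_\varepsilon$ is bounded.
\end{proof}

Kantorovich--Rubinstein duality expresses the transport cost for a metric as a supremum over bounded functions that are 1-Lipschitz in that metric \citep[Theorem~1.14]{villani}. Mollifying these functions and multiplying them by slowly varying cutoffs gives
\begin{equation}\label{eq:kr}
W=\sup\Big\{\int uf:\ u\in\Cc,\ |\nabla u|\le1\Big\}.
\end{equation}

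\begin{proof}[Proof of Theorem~\ref{thm:asym}]
By Lemma~\ref{lem:spec} and \eqref{eq:kr}, $V(q)=2\|f\|_q^2\ge2W^2$. Suppose $W<\infty$. For an optimal coupling $\gamma$,
\[
\Big|\int uf\Big|\le\int|u(x)-u(y)|\,d\gamma\le W\int|\nabla u|\,d\nu_\gamma .
\]
Lemma~\ref{lem:smooth} with $N(u)=|\int uf|$ gives $q_\varepsilon\to\nu_\gamma$ with $\|f\|_{q_\varepsilon}\le W+O(\varepsilon)$.

For the converse, let $V(q)<\infty$. By the Riesz theorem there is a field $G$ in the $L^2(q)$ closure of $\{\nabla u:u\in\Cc\}$ such that
\begin{equation}\label{eq:G}
\int uf=\int\nabla u\cdot G\;q\quad(u\in\Cc),\qquad V(q)=2\int|G|^2q .
\end{equation}
By \eqref{eq:kr}, $\int|G|q\ge W$. Expanding the square gives
\begin{equation}\label{eq:stab}
\int(|G|-W)^2q\le\tfrac12V(q)-W^2 .
\end{equation}
Along a minimizing sequence $q_n$, the fields $J_n=G_nq_n$ therefore satisfy $|J_n|-Wq_n\to0$ in $L^1$. Any subsequence has a further subsequence along which $J_n\to J$ and $q_n\to\nu$ vaguely. Then $|J|\le W\nu$ and $-\operatorname{div}J=f$. By \eqref{eq:kr}, every solution of this equation has total variation at least $W$. Since $\nu(\R^d)\le1$, we get $\nu(\R^d)=1$ and $|J|=W\nu$.
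\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Lemma~\ref{lem:spec} gives $\sqrt{v_T(q)}\ge\|f\|_{q,T}\ge D_T$. Embed $\Cc$ in $C_0(\R^d;\R^{d+1})$ by $u\mapsto(u,\sqrt{T/2}\,\nabla u)$. On the image, the functional $u\mapsto\int uf$ has norm $D_T$. By the Hahn--Banach and Riesz theorems, $|\int uf|\le\int\Gamma_Tu\,d\mu$ for a measure $\mu$ of mass $D_T$. Lemmas~\ref{lem:smooth} and~\ref{lem:spec} now give the upper bound $1.1D_T$.

If $\Gamma_Tu\le1$, then $|u(x)-u(y)|\le2c_T(x,y)$, so $D_T\le2\cT_T(f_+,f_-)$. If $|u(x)-u(y)|\le c_T(x,y)$, then after subtracting a constant $|u|\le1/2$, and so $(\Gamma_Tu)^2\le3/4$. Mollification and a slowly varying cutoff keep this below $1$. Duality gives $\cT_T(f_+,f_-)\le D_T$.
\end{proof}

\section{Proof of the efficiency theorem}\label{app:eff}

Fix a procedure and $h,u\in\Cb$. By Girsanov's theorem, the laws of the path and seed satisfy
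\begin{equation}\label{eq:girs}
\frac{d\Pp_{h+au}}{d\Pp_h}=e^{aY-a^2A/2},\quad
Y=\frac1{\sqrt2}\int_0^T\nabla u(X_t)\cdot dB_t,\quad
A=\frac12\int_0^T|\nabla u(X_t)|^2dt,
\end{equation}
where $B$ is the driving noise under $\Pp_h$. The force and the moves contribute no further factor, because they are the same functions of the observations for every target. Note that $A\le T\|\nabla u\|_\infty^2/2$ whatever the procedure does.

\paragraph{Proof of Theorem~\ref{thm:eff}(a).}
Let $u\in\Cc$ with $|\nabla u|\le1$. Give the procedure one extra observation $Y'$, whose conditional law under $h+au$ is $\mathcal N(a(T/2-A),\,T/2-A)$. The likelihood ratio becomes $\exp\{a(Y+Y')-a^2T/4\}$. Hence $2(Y+Y')/T$ is sufficient for $a$. Since the ratio has mean one for every $a$, this statistic has law $\mathcal N(a,2/T)$. So $\widehat I_T$ is distributed as a randomized estimator based on one Gaussian observation.

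Put $a=t/\sqrt T$ and $\beta=\int uf_h$. As $u$ is bounded, $\sqrt T(I_{h+au}-I_h)\to\beta t$ uniformly for $|t|\le M$. The truncated loss is Lipschitz. Therefore $\mathcal R(h)$ is at least the minimax risk for estimating $\beta t$ from one $\mathcal N(t,2)$ observation, with $|t|\le M$ and loss $\min(x^2,M)$. As $M\to\infty$ this risk tends to $2\beta^2$, by the minimax theorem for the Gaussian location model \citep[Chapter~8]{vdv}. Take the supremum over $u$ and use \eqref{eq:kr}. \qed

\paragraph{Proof of Theorem~\ref{thm:eff}(b).}
\emph{Step 1: a defensive component.} Let $F_1=(1+|x|)F$. Let $p_0$ be the density of the image of $F_1(x)\kappa(y)\,dx\,dy\,dt$, $0\le t\le1$, under the map $(1-t)x+ty$. It is integrable. It is also continuous, as one sees by changing variables in $x$ for $t\le1/2$ and in $y$ for $t\ge1/2$. Suppose $\int g=0$ and $|g|\le\omega F$ for a bounded function $\omega$. Integrating along segments and using Cauchy--Schwarz,
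\begin{equation}\label{eq:def}
\int ug=\iint\{u(x)-u(y)\}g(x)\kappa(y)\,dx\,dy
\le\Big(\int\omega^2F_1\Big)^{1/2}\Big(\int|\nabla u|^2p_0\Big)^{1/2}.
\end{equation}

\emph{Step 2: one bias serves a neighborhood.} Let $\mathcal H$ be the class in the theorem, and let $\varrho$ metrize weak convergence. Fix $h\in\mathcal H$. The moment assumption gives $W_h<\infty$. By Theorem~\ref{thm:asym} there is a proposal $q$ with $2\|f_h\|_q^2<2W_h^2+\eta$. Mixing in a fraction $\lambda$ of another density multiplies $\|f_h\|_q^2$ by at most $1/(1-\lambda)$. We may therefore assume that $q$ is at least a positive multiple of $F+p_0$. Set $b_h=\log(q/\pi_h)$.

Suppose $h_n\in\mathcal H$ and $\pi_{h_n}\to\pi_h$ weakly. The functions $\log(\pi_{h_n}/\pi_h)$ are uniformly bounded and uniformly Lipschitz, so by Arzel\`a--Ascoli they tend to zero pointwise. Under $h_n$ the bias $b_h$ has stationary density $q_n\propto q\pi_{h_n}/\pi_h$. Thus $\log(q_n/q)$ and $(f_{h_n}-f_h)/F$ tend to zero pointwise and boundedly. With $G$ as in \eqref{eq:G} for $f_h$, Cauchy--Schwarz, \eqref{eq:def} and dominated convergence give
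\[
\|f_h\|_{q_n}^2\le\int|G|^2\frac{q^2}{q_n}\to\|f_h\|_q^2,\qquad
|W_{h_n}-W_h|\le\|f_{h_n}-f_h\|_{q_n}\to0 .
\]
So $W_h$ is continuous on $\mathcal H$. Moreover there is $r_h>0$ such that the bias $b_h$ has asymptotic variance below $2W_{h'}^2+\eta$ for every $h'\in\mathcal H$ with $\varrho(\pi_{h'},\pi_h)<2r_h$.

\emph{Step 3: the procedure.} By separability, countably many of the open balls with centers $\pi_h$ and radii $r_h$ cover $\{\pi_h:h\in\mathcal H\}$. Denote their centers, radii and biases by $\pi^{(k)},r_k,b_k$. Run with no force for time $\min(\sqrt T,T/2)$, and let $\widehat\pi$ be the occupation measure. Choose the first $k$ with $\varrho(\widehat\pi,\pi^{(k)})<r_k$, or $k=1$ if there is none. Restart at the origin and use the remaining time for SNIS with bias $b_k$.

\emph{Step 4: its risk.} Fix $h\in\mathcal H$, $u$ and $M$, and let $h_T=h+a_Tu$ with $|a_T|\le M/\sqrt T$. Then $h_T\in\mathcal H$ for large $T$. The likelihood ratios \eqref{eq:girs} have bounded second moments. Hence events of vanishing probability under $h$ also have vanishing probability under $h_T$. In particular $\widehat\pi\to\pi_h$ in probability. Let $k_0$ index a ball that contains $\pi_h$. With probability tending to one, the chosen index satisfies $k\le k_0$ and $\varrho(\pi_h,\pi^{(k)})<2r_k$.

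Given $k$, the second run is independent of the pilot. It is therefore enough to treat each of these finitely many indices. Let $q_T\propto e^{b_k}\pi_{h_T}$. For a stationary run, Lemma~\ref{lem:spec} and Step~2 show that $T$ times the second moment of the average of $f_{h_T}/q_T$ is at most $2W_h^2+\eta+o(1)$.

Now start at the origin. The functions $f_{h_T}/q_T$ are uniformly bounded, so an initial period of fixed length $t_0$ changes the average by $O(1/T)$. By \eqref{eq:girs} on $[0,t_0]$, the total variation distance from the law of $X_{t_0}$ to $q_T$ converges to its value under $h$. That value tends to zero as $t_0\to\infty$. Finally, the average of $\pi_{h_T}/q_T$, which is a convergent constant times the average of $e^{-b_k}$, tends to one in probability. Since the loss is bounded, its limiting expectation is at most $2W_h^2+\eta$. \qed

\section{Proof of the run length theorem}\label{app:run}

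In this section $c,c',C,C'$ are universal constants. We write $\rho=(q^\star+\pi)/2$ and
\[
\Lambda(u)=\int|u-\E_\pi u|\,\rho .
\]
Both bounds are governed by this seminorm.

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
Let $S_s$ be the supremum of $\Lambda(u)$ over all $u$ with $|u(x)-u(y)|\le c_s(x,y)$. Then $R(T,\delta)\ge cHS_s$.
\end{lemma}

\begin{proof}
By mollification it suffices to consider non-constant $u\in\Cb$. Such a $u$ has oscillation at most $1$ and $|\nabla u|\le s^{-1/2}$. Subtract constants so that $u$ and $\varphi$ have mean zero under $\pi$, and write $\E$ for $\E_\pi$.

We first find a target in the class under which $u$ and $\varphi$ are strongly correlated. For measurable $k$ with $|k|\le1/2$, the covariance of $u$ and $\varphi$ under the density proportional to $(1+k)\pi$ is $\Psi(k)/(1+\E k)^2$, where
\[
\Psi(k)=\E[u\varphi]+\big\{\E k\,\E[u\varphi]+\E[ku\varphi]\big\}
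+\big\{\E k\,\E[ku\varphi]-\E[ku]\,\E[k\varphi]\big\}.
\]
Let $M=\sup_k|\Psi(k)|$. Comparing $\Psi(0)$, $\Psi(k)$ and $\Psi(-k)$ shows that the three terms are at most $M$, $M$ and $2M$ in absolute value. The second term with $k=\frac12\sign(u\varphi)$ gives $\E|u\varphi|\le3M$. The third then gives $|\E[ku]\,\E[k\varphi]|\le3M$ for every $k$.

The pair $(2\E[ku]/\E|u|,\ 2\E[k\varphi]/\E|\varphi|)$ has the form $(1,\beta)$ at $k=\frac12\sign u$ and $(\alpha,1)$ at $k=\frac12\sign\varphi$. If $|\alpha|,|\beta|<1/6$, the product of its coordinates at the midpoint of these two choices exceeds $(5/12)^2>1/6$. In every case some $k$ has $|\E[ku]\,\E[k\varphi]|\ge\E|u|\,\E|\varphi|/24$. Altogether,
\[
2H\Lambda(u)=\E|u\varphi|+\E|u|\,\E|\varphi|\le75M .
\]
Mollifying a nearly optimal $k$, we find $k\in\Cb$ with $|k|\le1/2$ and $|\Psi(k)|\ge H\Lambda(u)/40$.

Now set
\[
h_0=\log(1+k),\qquad h_1=h_0+\log\big\{1+\tfrac12(u-\E_{\pi_{h_0}}u)\big\}.
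\]
Both functions lie in $\Cb$ and are bounded by $2\log2<2$. The difference $I_{h_1}-I_{h_0}$ is half the covariance above, so $|I_{h_1}-I_{h_0}|\ge H\Lambda(u)/180$. On the other hand $|\nabla(h_1-h_0)|\le s^{-1/2}$, however rough $k$ may be. By \eqref{eq:girs}, every procedure has
\[
\KL(\Pp_{h_0}\|\Pp_{h_1})\le\frac T{4s}=\frac14\log(1/\delta).
\]
The two error probabilities of any test sum to at least $\frac12e^{-\KL}$ \citep[Lemma~2.6]{tsybakov}. This is at least $\frac12\delta^{1/4}$, which exceeds $2\delta$ for $\delta\le1/8$. Hence $R(T,\delta)\ge|I_{h_1}-I_{h_0}|/2$.
\end{proof}

\paragraph{Lower bound in (a).}
Duality gives $\cT_s(q^\star,\pi)=\sup_u\int(u-\E_\pi u)\,q^\star\le2S_s$. For the other term we use the theorem of \citet[Theorem~1.5]{milman}: if $\pi$ is log-concave, then some 1-Lipschitz function $v$ with $\E_\pi v=0$ has $\E_\pi|v|\ge c\sqrt\tau$. Also $\E_\pi v^2\le\tau<\infty$. The Paley--Zygmund inequality for $v_+$ and $v_-$ shows that the events $\{v\ge c'\sqrt\tau\}$ and $\{v\le-c'\sqrt\tau\}$ each have probability at least $c'$. Let $u$ be $v/\sqrt s$ clipped to $[-1/2,1/2]$. Then $S_s\ge\Lambda(u)\ge c\min\{1,\sqrt{\tau/s}\}$. Thus $S_s\ge c\Delta_s$.

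\paragraph{Lower bound in (b).}
Take $u(x)=\frac12\sin(\omega\cdot x/\sqrt s+\vartheta)$, with $\omega$ uniform in the unit ball and $\vartheta$ a uniform phase. This function is admissible in $S_s$. The mean of $|u(x)-u(y)|$ over $\vartheta$ is a constant times $|\sin\{\omega\cdot(x-y)/(2\sqrt s)\}|$. A coordinate of $\omega$ has a unimodal density bounded by $C\sqrt d$. So for $t>0$ we have $\Pp(|\sin t\omega_1|\le\varepsilon)\le C\varepsilon(1+\sqrt d/t)$, and hence $\E|\sin t\omega_1|\ge c\min\{1,t/\sqrt d\}$. Therefore
\[
c\,d^{-1/2}\Theta_s\le\E\iint|u(x)-u(y)|\rho(x)\rho(y)\,dx\,dy\le2\,\E\Lambda(u)\le2S_s .
\]

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
Let $p$ be a smooth probability density that is at least a positive multiple of $F$. Suppose $\Lambda(u)\le A\|\Gamma_su\|_{L^2(p)}$ for all $u\in\Cc$. Then a median of $n=\lceil4\log(1/\delta)\rceil$ SNIS runs achieves $R(T,\delta)\le CHA$. The same runs give the same bound for each test function $\psi$ with $|\psi-a|\le|\varphi-I|$ for a constant $a$.
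\end{lemma}

\begin{proof}
It suffices to treat $\psi$, since $\psi=\varphi$ is allowed. Put $\lambda=e^{-8}/64$ and use the bias $\log(1+\lambda p/\pi)$. The weights are $w=\pi/(\pi+\lambda p)\le1$. Make $n$ independent runs of length $T'=T/n\ge s/5$, each started from $\pi$. Under $h$, the stationary density is
\[
q_h=e^h(\pi+\lambda p)/Z,\qquad e^{-2}\le Z\le2e^2 .
\]
Since $\pi\le2e^4q_h$, probabilities for one run are at most $2e^4$ times their stationary values.

For the denominator, $\int(1-w)q_h\le\lambda e^4$. By Markov's inequality, the average of $w$ over a run is below $1/2$ with probability at most $4\lambda e^8=1/16$.

The numerator of the error is the average of $g/q_h$, where $g=(\psi-\E_{\pi_h}\psi)e^h\pi/Z$. Since $|\E_{\pi_h}\psi-a|\le e^4H$, we have $|g|\le CH\rho$. Also $\int g=0$, the ratio $g/q_h$ is bounded, and $p\le Cq_h$. Thus
\[
\int ug=\int(u-\E_\pi u)g\le CH\Lambda(u)\le C'HA\,\|\Gamma_{T'}u\|_{L^2(q_h)} .
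\]
By Lemma~\ref{lem:spec} and Chebyshev's inequality, the numerator exceeds $CHA$ in absolute value with probability at most $1/16$. So each run has error at most $2CHA$ with probability at least $7/8$. By Hoeffding's inequality, the median fails with probability at most $e^{-9n/32}\le\delta$.
\end{proof}

It remains to construct $p$. Let $\gamma$ be a probability measure on pairs whose marginal densities are at most a multiple of $F$. Put $N_\gamma(u)=\int|u(x)-u(y)|\,d\gamma$. We have
\[
|u(x)-u(y)|\le
\begin{cases}
\sqrt2\,c_s(x,y)\int_0^1\Gamma_su((1-t)x+ty)\,dt,&|x-y|\le\sqrt s,\\[2pt]
\Gamma_su(x)+\Gamma_su(y),&|x-y|>\sqrt s .
\end{cases}
\]
Hence $N_\gamma(u)\le\int\Gamma_su\,d\mu$ for a measure $\mu$ of mass at most $2\int c_s\,d\gamma$. For every $\eta>0$, Lemma~\ref{lem:smooth} gives a smooth density $p_\gamma$, at least a positive multiple of $F$, with
\[
N_\gamma(u)\le\Big(2\int c_s\,d\gamma+\eta\Big)\|\Gamma_su\|_{L^2(p_\gamma)} .
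\]

For (a), let $\gamma$ be optimal for $\cT_s(q^\star,\pi)$, and take $\eta=\sqrt{\tau/s}$ and $p=(p_\gamma+\pi)/2$. The Poincar\'e inequality gives
\[
\Lambda(u)\le\tfrac12N_\gamma(u)+\E_\pi|u-\E_\pi u|
\le C\big\{\cT_s(q^\star,\pi)+\sqrt{\tau/s}\big\}\|\Gamma_su\|_{L^2(p)} .
\]
The constant estimate $I$ has error at most $e^4H$, which covers the case $\Delta_s=1$.

For (b), take $\gamma=\rho\otimes\rho$, $\eta=\Theta_s$ and $p=p_\gamma$. Since $\pi\le2\rho$, we have $\Lambda\le2N_\gamma$. In both cases Lemma~\ref{lem:upper} completes the proof of Theorem~\ref{thm:run}. \qed

\section{Proofs for coupled runs and discrete time}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $G$ be as in \eqref{eq:G}. The martingale approximation of \citet{kv} states that, in stationarity,
\[
\int_0^T\frac fq(X_t)\,dt=\sqrt2\int_0^TG(X_t)\cdot dB_t+o(\sqrt T)\quad\text{in }L^2 .
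\]
Start $X$ and $X'$ independently from $q$, and fix $\varepsilon>0$. On $[j\varepsilon,(j+1)\varepsilon)$ let $O_t$ be an orthogonal matrix, chosen measurably, such that $O_t^{\mathsf T}G(X'_{j\varepsilon})$ points opposite to $G(X_{j\varepsilon})$. Take the identity if either vector is zero. By L\'evy's characterization $B'$ is a Brownian motion, so $X'$ is a stationary solution of \eqref{eq:snis}.

The sum of the two martingales is $\sqrt2\int\xi_t\cdot dB_t$, where $\xi_t=G(X_t)+O_t^{\mathsf T}G(X'_t)$. At the times $t=j\varepsilon$ we have $|\xi_t|=\big||G(X_t)|-|G(X_t')|\big|$. By \eqref{eq:stab} and the strong continuity of the semigroup on $L^2(q)$,
\[
\sup_t\|\xi_t\|_{L^2}\le2\big\{\tfrac12V(q)-W^2\big\}^{1/2}+o(1)\qquad\text{as }\varepsilon\to0 .
\]
By It\^o's isometry, the limit superior in the proposition is at most $\sup_t\|\xi_t\|_{L^2}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
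For an admissible kernel, let $\sigma$ be the spectral measure on $[0,1]$ of the density of $f$ with respect to $Q$. The asymptotic variance is $V=\int(1+\lambda)/(1-\lambda)\,d\sigma$ \citep{kv}. Hence $V\ge\int d\sigma\ge H^2$ and $A\le V\le2A$, where
\[
A=\int\frac{d\sigma}{1-\lambda}=\sup_u\frac{(\int uf)^2}{\mathcal E(u)},\qquad
\mathcal E(u)=\tfrac12\E\{u(X_1)-u(X_0)\}^2 .
\]
A 1-Lipschitz $u$ has $\mathcal E(u)\le\ell^2/2$, so $A\ge2W^2/\ell^2$.

For the upper bound let $W<\infty$. Cut each segment of an optimal coupling $\gamma$ of $f_+$ and $f_-$ into $\lceil|x-y|/\ell\rceil$ equal pieces. The resulting measure on pairs of consecutive points has mass $n_0\le H/2+W/\ell$. Symmetrize and normalize it to obtain $\Pi_1$. Then
\[
\Big|\int uf\Big|\le n_0\int|u(x)-u(y)|\,d\Pi_1 .
\]
Let $\Pi_0$ be the law of two consecutive states of a stationary Metropolis chain for $\pi$ with uniform steps in the ball of radius $\ell$. Put $\Pi=(1-\eta)\Pi_1+\eta\Pi_0$, and let $Q$ be its marginal.

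Consider the chain that stays put with probability $1/2$ and otherwise moves according to $\Pi$. It is reversible with nonnegative spectrum. Its stationary law $Q$ dominates positive multiples of $\pi$ and $|f|$. It is ergodic, because $\mathcal E(u)=0$ forces $u$ to be constant $\pi$-almost everywhere and along $\gamma$-almost every chain of cut points. Finally $\mathcal E(u)=\frac14\int\{u(x)-u(y)\}^2d\Pi$, so $A\le4n_0^2/(1-\eta)$. Let $\eta\to0$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aurell et~al.(2011)]{aurell}
Aurell, E., Mej\'ia-Monasterio, C. and Muratore-Ginanneschi, P. (2011). Optimal protocols and optimal transport in stochastic thermodynamics. \emph{Phys. Rev. Lett.} 106, 250601.

\bibitem[Bakry et~al.(2014)]{bgl}
Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Beckmann(1952)]{beckmann}
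Beckmann, M. (1952). A continuous model of transportation. \emph{Econometrica} 20, 643--660.

\bibitem[Block and Shetty(2026)]{bs}
Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

\bibitem[Bouchitt\'e and Buttazzo(2001)]{bb}
Bouchitt\'e, G. and Buttazzo, G. (2001). Characterization of optimal shapes and masses through Monge--Kantorovich equation. \emph{J. Eur. Math. Soc.} 3, 139--168.

\bibitem[Bouchitt\'e et~al.(1997)]{bbs}
Bouchitt\'e, G., Buttazzo, G. and Seppecher, P. (1997). Shape optimization solutions via Monge--Kantorovich equation. \emph{C. R. Acad. Sci. Paris S\'er. I} 324, 1185--1191.

\bibitem[Branchini and Elvira(2024)]{be}
Branchini, N. and Elvira, V. (2024). Generalizing self-normalized importance sampling with couplings. arXiv:2406.19974.

\bibitem[Chak et~al.(2023)]{clsv}
Chak, M., Leli\`evre, T., Stoltz, G. and Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

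\bibitem[Chatterjee and Diaconis(2018)]{cd}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.

\bibitem[Coste and Goldman(2026)]{cg}
Coste, S. and Goldman, M. (2026). The Wasserstein cost of importance sampling. arXiv:2605.30055.

\bibitem[Dechant and Sasa(2020)]{ds}
Dechant, A. and Sasa, S. (2020). Fluctuation--response inequality out of equilibrium. \emph{Proc. Natl. Acad. Sci. USA} 117, 6430--6436.

\bibitem[Gelman and Meng(1998)]{gm}
Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.} 13, 163--185.

\bibitem[Guo et~al.(2025)]{gtc}
Guo, W., Tao, M. and Chen, Y. (2025). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

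\bibitem[Elfving(1952)]{elfving}
Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.

\bibitem[Hesterberg(1988)]{hesterberg}
Hesterberg, T. (1988). \emph{Advances in Importance Sampling}. PhD thesis, Stanford University.

\bibitem[Kipnis and Varadhan(1986)]{kv}
Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

\bibitem[Kutoyants(2004)]{kutoyants}
Kutoyants, Y. A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.

\bibitem[Milman(2009)]{milman}
Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177, 1--43.

\bibitem[Neal(2001)]{neal}
Neal, R. M. (2001). Annealed importance sampling. \emph{Stat. Comput.} 11, 125--139.

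\bibitem[N\"usken and Pavliotis(2019)]{np}
N\"usken, N. and Pavliotis, G. A. (2019). Constructing sampling schemes via coupling: Markov semigroups and optimal transport. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 324--382.

\bibitem[Otto and Villani(2000)]{ov}
Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.

\bibitem[Silva and Zanella(2022)]{sz}
Silva, L. and Zanella, G. (2022). Robust leave-one-out cross-validation for high-dimensional Bayesian models. arXiv:2209.09190.

\bibitem[Torrie and Valleau(1977)]{tv}
Torrie, G. M. and Valleau, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. \emph{J. Comput. Phys.} 23, 187--199.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

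\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Villani(2003)]{villani}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\end{thebibliography}
\end{document}
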